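# Group-Blind Reform in Performative Policy Learning: Equalizing $k$ Groups Costs $k-1$ Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

A policy that changes behavior can make base rates equal, and so avoid the impossibility theorems of group fairness. The general constructions known so far give each group its own classifier or its own stakes. We show that group membership need not be used at all. For any $k$ groups of strategic individuals, with arbitrary feature distributions and arbitrary continuous costs, a single group-blind reward rule can give every group the same distribution of the entire feature vector. We determine how close this common distribution can be to a target chosen by the policymaker. For a Gaussian target, the worst-case squared Wasserstein distance is exactly the sum of the $k-1$ largest eigenvalues of the covariance. For two groups and any target, it is exactly the largest variance of a 1-Lipschitz function. In a labor market with bounded disparities, a wage of order $k$ suffices for approximate equality, however many skills there are, and this order is optimal.

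## 1 Introduction

When base rates differ between groups, demographic parity, separation and sufficiency conflict with one another [8, 16]. Somerstep, Ritov and Sun [27] observed that base rates respond to policy. In Gaussian models with quadratic costs, they found policies that equalize the base rates of two groups and satisfy all three criteria. Their stated aim was reform in domains where unequal treatment is illegal.

Their policies, however, score the two groups with different coefficients, so two people with identical records can face different chances of being hired. The only group-blind result in [27] is an impossibility theorem for a market with one skill. Penn and Patty [23] later gave a general construction for binary behavior, in which the stakes depend on the group. This leaves the motivating question open: can a rule that is the same for everyone remove the differences between groups, and at what price?

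Forcing everyone to acquire the same profile would remove them, at the price of all individual variation. We show that the necessary price is much smaller. Our contributions are as follows.

1. We introduce *equality of features*, which asks one blind rule to make the whole ex-post feature vector independent of the group. Every classifier then satisfies all three criteria. A policymaker who uses group membership can steer every group to any target distribution. The *price of blindness* measures how far from the target a blind policymaker must stay.
2. We find this price exactly for Gaussian targets and any number $k$ of groups, with no assumption on the population beyond continuity of costs. Of the $d$ units of variance in a standard Gaussian target, $k-1$ are lost in the worst case. In particular, blind reform that preserves some individual variation is possible for every population if and only if $k\le d$.
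3. We find the price exactly for two groups and every target. It is a classical measure of concentration.
4. We show that approximate blind reform can be carried out by a hiring policy whose wage does not depend on $d$.

### 1.1 Related Work

Our setting is performative prediction [24], with individuals who best respond [11] and whose changes affect their outcomes [26]. Hu et al. [12] and Milli et al. [22] show that a common classifier burdens groups with higher costs. Fryer, Loury and Yuret [9] study the efficiency loss from pursuing representation with color-blind rules. The closest works are [27] and [23]. They equalize the joint law of one decision and one outcome using group-dependent instruments. We equalize the law of all features using a blind, nonlinear one.

If incentives are ignored, Lyapunov's theorem gives one map that sends several atomless distributions to any common target. This is the starting point of simultaneous optimal transport [29]. Here individuals choose their own destinations, and that is what makes the price positive.

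Our proof for $k$ groups builds on two geometric ideas. Soberón [28] and Karasev, Hubard and Aronov [13] partition $\mathbb R^d$ into convex cells that split $d$ measures equally. In the transport form of their argument, weights balance one measure and topology balances the others. This can be read as a blind menu for a common quadratic cost, although it gives no control over where the menu lies. Gromov's proof of the waist inequality [10] (see also [15, 20]) cuts a Gaussian measure into nearly flat convex pieces. We use Gromov's partitions to generate menus, all of them close to the target, and show that one of these menus balances any given population. Our proof for two groups uses a different argument, based on competitive equilibrium.

## 2 Group-blind policies in performative policy learning

Features lie in a nonempty closed convex set $\mathcal X\subseteq\mathbb R^d$. A *population* with $k$ groups consists of a Polish space $\mathcal T$ of types, a continuous cost $c:\mathcal T\times\mathcal X\to[0,\infty)$, and type distributions $P_1,\dots,P_k$. An individual of type $t$ pays $c(t,z)$ to acquire features $z$. Costs may therefore vary both within and between groups.

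A *rule* is an upper semicontinuous function $f:\mathcal X\to[-\infty,\infty)$ that is finite somewhere. The value $-\infty$ marks a profile as ineligible. An individual of type $T$ chooses ex-post features
$$X'\in\arg\max_{z\in\mathcal X}\ f(z)-c(T,z).\tag{2.1}$$
As in the causal strategic classification model of [27], the outcome $Y'$ depends on the individual only through $X'$.

**Example 2.1 (Labor market with many skills).** A worker has type $(X,A)$, where $X\in\mathbb R^d$ is an ex-ante skill profile and $A$ is a positive definite matrix. The cost of acquiring skills $z$ is $\frac12(z-X)^\top A(z-X)$. In each group, $X$ has a density conditionally on $A$. Productivity is $Y'\sim\mathrm{Ber}[\sigma(\beta^\top X')]$, with $\sigma$ strictly increasing. Groups may differ in skills and in costs at the same time.

### 2.1 Equality of features

**Definition 2.2.** A rule $f$ *induces* $\nu$ in group $g$ if there is a pair $(T,X')$ with $T\sim P_g$ and $X'\sim\nu$ that satisfies (2.1) almost surely. The rule achieves *equality of features* if it induces the same $\nu$ in every group. In that case $\nu$ is called *attainable*.

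Under equality of features, $(X',Y',\hat Y)$ is independent of the group $G$ for every possibly randomized prediction $\hat Y$ based on $X'$. Equal base rates, demographic parity, separation and sufficiency all follow, for outcomes and predictions of any kind. If a classifier carries its own payoff, then $f$ is that payoff plus a blind transfer.

**Proposition 2.3.** *Let $\nu$ be attainable.*

1. *If $c\le w$, then $\nu$ is attained by a rule with values in $[0,w]$. If every $c(t,\cdot)$ is $L$-Lipschitz, then $\nu$ is attained by an $L$-Lipschitz rule.*
2. *In each group, $(T,X')$ has the least expected cost among all couplings of $P_g$ and $\nu$.*
3. *In Example 2.1, almost every worker has at most one best response to any given rule.*

Definition 2.2 lets ties be broken favorably. By part 3, this plays no role in Example 2.1.

### 2.2 The price of blindness

A *target* is a distribution $\gamma$ on $\mathcal X$ with finite second moment. It describes the population that the policymaker wants, for instance one in which every group has the skills of the most advantaged group. Let $W_2$ be the quadratic Wasserstein distance.

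**Definition 2.4.** The *price of blindness* is
$$B_k(\gamma)=\sup_{\text{populations with }k\text{ groups}}\ \ \inf_{\nu\text{ attainable}}W_2^2(\nu,\gamma).$$

A single group can be steered to any target by an optimal transport potential, so a policymaker who uses group membership pays nothing. Every point mass is attainable, so $B_k(\gamma)\le\operatorname{tr}\operatorname{Cov}(\gamma)$. This trivial bound is typically of order $d$.

For a positive semidefinite matrix $\Sigma$, let $\Lambda_m(\Sigma)$ be the sum of its $m$ largest eigenvalues, or its trace if it has fewer than $m$. The *spread constant* [1] of $\gamma$ is
$$V(\gamma)=\sup\{\operatorname{Var}_\gamma(u):u\text{ is 1-Lipschitz}\}.$$

## 3 Feasibility of equality of features

### 3.1 Impossibility results

Arbitrarily small disparities already force a fixed price.

**Theorem 3.1.** *Let $k\ge2$.*

1. *In Example 2.1, let $A=I$ and $X\mid G=g\sim\mathcal N(\mu_g,I)$. Every attainable distribution is supported on an affine subspace orthogonal to all the vectors $\mu_g-\mu_1$.*
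2. *Suppose in addition that $\mu_2-\mu_1$ is a nonzero multiple of $\beta$. Then any blind rule that gives groups 1 and 2 the same base rate makes $\beta^\top X'$ almost surely constant.*
3. *Every target satisfies $B_k(\gamma)\ge\max\{\Lambda_{k-1}(\operatorname{Cov}\gamma),\,V(\gamma)\}$.*

With two groups and $\mathcal X=\mathbb R^d$, the loss in part 1 is easy to match. The firm requires a fixed value of $(\mu_2-\mu_1)^\top z$ and rewards the other directions linearly. This works because the groups differ in only one direction. In general, groups may differ in every coordinate, in the shape of their distributions, and in their costs. The next theorem shows that, for a Gaussian target, none of this raises the worst-case price.

### 3.2 Feasibility for any number of groups

**Theorem 3.2.** *Let the target $\gamma$ be the law of $\Phi(\xi)$, where $\xi\sim\mathcal N(0,I_N)$ and $\Phi:\mathbb R^N\to\mathbb R^d$ lies in the Gaussian Sobolev space $W^{1,2}$. For every population with $k$ groups, there are an attainable $\nu$ and a coupling of $Z\sim\gamma$ with $X'\sim\nu$ such that*
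$$\mathbb E[Z\mid X']=X',\qquad \mathbb E|Z-X'|^2\le\mathbb E\,\Lambda_{k-1}\big(D\Phi(\xi)^\top D\Phi(\xi)\big).$$

The hypothesis concerns only the target, which the policymaker chooses.

**Corollary 3.3.**

1. *On $\mathcal X=\mathbb R^d$, every Gaussian target satisfies*
$$B_k\big(\mathcal N(\mu,\Sigma)\big)=\Lambda_{k-1}(\Sigma).$$
2. *On $\mathcal X=\mathbb R^d$, every population with $k$ groups has an attainable distribution other than a point mass if and only if $k\le d$.*
3. *If $\gamma$ has density $e^{-U}$ with $U(z)-|z|^2/(2L^2)$ convex, then $B_k(\gamma)\le(k-1)L^2$.*
4. *If $d\ge2$ and $\gamma$ is isotropic, log-concave and compactly supported, then $B_k(\gamma)\le C(k-1)\log^{12}d$ for a universal constant $C$.*

To interpret the theorem, take $\gamma=\mathcal N(\mu,I)$. Every group reaches the target mean $\mu$ exactly, so equality does not require lowering average skill. The common covariance is $I-\Delta$, where $\Delta=\operatorname{Cov}(Z-X')$ has trace at most $k-1$. Hence, on a subspace of codimension at most $(k-1)/\varepsilon$, every linear index keeps a fraction at least $1-\varepsilon$ of its target variance.

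Little extra effort is needed. If workers in group $g$ have $A=c_gI$, then Proposition 2.3 and the triangle inequality show that their root mean squared displacement exceeds the least needed to reach $\gamma$ by at most $\sqrt{k-1}$.

### 3.3 The exact price for two groups

**Theorem 3.4.** *For every target $\gamma$ and every population with two groups, some attainable $\nu$ satisfies $W_2^2(\nu,\gamma)\le V(\gamma)$. Consequently,*
$$B_2(\gamma)=V(\gamma).$$

Somerstep et al. attribute the feasibility of reform to having many skills. Theorem 3.4 shows that, for blind reform, many skills help exactly to the extent that the target is concentrated.

For example, the uniform distribution on $\{\pm\sqrt d\,e_i\}$ has identity covariance. Its price is at least $d/2$, because $u(\pm\sqrt d\,e_i)=\pm\sqrt{d/2}$ is 1-Lipschitz. In contrast, the Kannan–Lovász–Simonovits theorem [3] bounds the Poincaré constant of every log-concave $\gamma$, and hence $V(\gamma)$, by a universal multiple of $\|\operatorname{Cov}\gamma\|_{\rm op}$. For these targets, $B_2(\gamma)$ is within a constant factor of the variance in a single direction.

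## 4 Blind reform with bounded wages

When costs are unbounded, exact equality can require unbounded rewards or penalties. A firm usually has only a hiring probability $h:\mathbb R^d\to[0,1]$ and a wage $w$, so its rule is $f=wh$. For standard Gaussian skills and $A=I$, moving most workers to a single profile takes a wage of order $d$. Approximate equality takes much less.

**Theorem 4.1.** *Consider Example 2.1 with $\mathcal X=\mathbb R^d$ and $A\preceq I$. Suppose that each group's ex-ante skill distribution is within $W_2$ distance $\delta$ of $\gamma=\mathcal N(\mu,I)$.*

1. *There is a distribution $\nu$ with mean $\mu$ and $W_2^2(\nu,\gamma)\le k$ that has the following property. For every $\varepsilon>0$ and every*
$$w\ge4(\delta+\sqrt k)^2/\varepsilon,$$
*some blind hiring policy brings every group within total variation distance $\varepsilon$ of $\nu$.*
2. *For $2\le k\le d+1$, there is such a population with $\delta=1$ in which no blind hiring policy brings all groups within total variation distance $1/100$ of a common distribution unless $w\ge(k-1)/640$.*

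For fixed $\delta$ and $\varepsilon$, a wage of order $k$ therefore suffices. Part 2 also shows that a price linear in $k$ is not an artifact of demanding exact equality.

## 5 Summary and discussion

One rule, applied to everyone, can make any number of strategic groups statistically identical. For Gaussian targets, each additional group costs one dimension in the worst case. For two groups and any target, the price is the spread constant. The exact price for three or more groups and a general target remains open.

The results have limits. They establish existence: the rule depends on the population, need not be monotone, and comes with no efficient algorithm. Every feature that affects the outcome must be observed and changeable at finite cost, so the immutable features and noisy interviews of [27] are not covered. The population determines which dimensions are lost, and Theorem 3.1(2) shows that productivity itself can be one of them. Finally, groups that reach the same distribution may pay different costs to get there, so equality of features does not imply equality of welfare.

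## References

[1] N. Alon, R. Boppana, J. Spencer. An asymptotic isoperimetric inequality. *GAFA*, 1998.

[2] S. Berry. Estimating discrete-choice models of product differentiation. *RAND J. Econ.*, 1994.

[3] P. Bizeul, B. Klartag, J. Lehec. Presenting a proof of the Kannan–Lovász–Simonovits conjecture. arXiv:2610.05474.

[4] H. Brascamp, E. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.*, 1976.

[5] L. Caffarelli. Monotonicity properties of optimal transportation and the FKG and related inequalities. *Comm. Math. Phys.*, 2000.

[6] G. Debreu. *Theory of Value*. Wiley, 1959.

[7] C. Villani. *Optimal Transport: Old and New*. Springer, 2009.

[8] A. Chouldechova. Fair prediction with disparate impact. *Big Data*, 2017.

[9] R. Fryer, G. Loury, T. Yuret. An economic analysis of color-blind affirmative action. *J. Law Econ. Organ.*, 2008.

[10] M. Gromov. Isoperimetry of waists and concentration of maps. *GAFA*, 2003.

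[11] M. Hardt, N. Megiddo, C. Papadimitriou, M. Wootters. Strategic classification. *ITCS*, 2016.

[12] L. Hu, N. Immorlica, J. W. Vaughan. The disparate effects of strategic manipulation. *FAT\**, 2019.

[13] R. Karasev, A. Hubard, B. Aronov. Convex equipartitions: the spicy chicken theorem. *Geom. Dedicata*, 2014.

[14] S. Kakutani. A generalization of Brouwer's fixed point theorem. *Duke Math. J.*, 1941.

[15] B. Klartag. Convex geometry and waist inequalities. *GAFA*, 2017.

[16] J. Kleinberg, S. Mullainathan, M. Raghavan. Inherent trade-offs in the fair determination of risk scores. *ITCS*, 2017.

[17] L. Lovász, S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Struct. Algorithms*, 2007.

[18] R. McCann. Existence and uniqueness of monotone measure-preserving maps. *Duke Math. J.*, 1995.

[19] R. T. Rockafellar. Characterization of the subdifferentials of convex functions. *Pacific J. Math.*, 1966.

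[20] Y. Memarian. On Gromov's waist of the sphere theorem. *J. Topol. Anal.*, 2011.

[21] D. Mikulincer, Y. Shenfeld. The Brownian transport map. arXiv:2111.11521.

[22] S. Milli, J. Miller, A. Dragan, M. Hardt. The social cost of strategic classification. *FAT\**, 2019.

[23] E. M. Penn, J. W. Patty. Revisiting fairness impossibility with endogenous behavior. arXiv:2604.06378.

[24] J. Perdomo, T. Zrnic, C. Mendler-Dünner, M. Hardt. Performative prediction. *ICML*, 2020.

[25] J.-C. Rochet. A necessary and sufficient condition for rationalizability in a quasi-linear context. *J. Math. Econ.*, 1987.

[26] Y. Shavit, B. Edelman, B. Axelrod. Causal strategic linear regression. *ICML*, 2020.

[27] S. Somerstep, Y. Ritov, Y. Sun. Algorithmic fairness in performative policy learning: escaping the impossibility of group fairness. *FAccT*, 2024.

[28] P. Soberón. Balanced convex partitions of measures in $\mathbb R^d$. *Mathematika*, 2012.

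[29] R. Wang, Z. Zhang. Simultaneous optimal transport. arXiv:2201.03483.

## A Section 2 proofs

The following lemma turns approximate best responses into exact ones. It combines the standard stability of cyclical monotonicity [7, Chapter 5] with the construction of Rockafellar [19] and Rochet [25].

**Lemma A.1.** *For each $n$, let $f_n$ be a real Borel function on a Borel set $S_n\subseteq\mathcal X$, and let $(T^n_g,X^n_g)$, $g\le k$, be random elements of $\mathcal T\times S_n$. Suppose that, for each $g$, the laws of $T_g^n$ and $X_g^n$ converge weakly to $P_g$ and $\nu$, and that the regret*
$$\sup_{z\in S_n}\big[f_n(z)-c(T_g^n,z)\big]-\big[f_n(X_g^n)-c(T_g^n,X_g^n)\big]$$
*tends to zero in probability. Then $\nu$ is attained by a rule that is an infimum of functions of the form $\mathrm{const}+c(t,\cdot)$.*

*Proof.* By tightness, we may assume that the joint laws $\pi_g^n$ converge to couplings $\pi_g$ of $P_g$ and $\nu$. Let $\pi^n$ and $\pi$ be the averages over $g$, and let $\Gamma=\operatorname{supp}\pi$.

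For pairs $(t_1,z_1),\dots,(t_J,z_J)$, put $z_{J+1}=z_1$ and
$$\Theta=\sum_{j=1}^J\big[c(t_j,z_j)-c(t_j,z_{j+1})\big].$$
If the pairs are drawn from $\pi^n$, then $\Theta$ is at most the sum of their regrets, because the rewards cancel around the cycle. By the portmanteau theorem, $\pi^{\otimes J}(\Theta>\varepsilon)=0$ for every $\varepsilon>0$. Since $\Theta$ is continuous, $\Theta\le0$ on $\Gamma^J$.

Fix $(t_0,z_0)\in\Gamma$ and define
$$f(z)=\inf\sum_{j=0}^J\big[c(t_j,z_{j+1})-c(t_j,z_j)\big],$$
where the infimum is over $J\ge0$ and $(t_j,z_j)\in\Gamma$ for $1\le j\le J$, with $z_{J+1}=z$. This function is upper semicontinuous, and $f(z_0)=0$ because $\Theta\le0$. Appending $(t,x)\in\Gamma$ to a chain gives
$$f(z)-c(t,z)\le f(x)-c(t,x)\quad\text{for all }z.$$
So $x$ is a best response for $t$. Each $\pi_g$ is concentrated on $\Gamma$, which completes the proof. ∎

**Proof of Proposition 2.3.** (1) Apply Lemma A.1 to a constant sequence, with $S_n$ the set where the given rule is finite. The resulting rule satisfies $f(z)\le f(z')+\sup_t[c(t,z)-c(t,z')]$. Both claims follow, after adding a constant to $f$.

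(2) Let $u(t)=\sup_z[f(z)-c(t,z)]$, which is finite $P_g$-almost surely, and let $\chi_n$ be truncation to $[-n,n]$. For any coupling $(T,Z)$ of $P_g$ and $\nu$, we have $\chi_n(f(Z))-\chi_n(u(T))\le c(T,Z)$. The variable $\chi_n(f(X'))-\chi_n(u(T))$ has the same mean as the left side, is nonnegative, and converges to $c(T,X')$. Fatou's lemma gives the claim.

(3) Fix $A$. A best response of type $(x,A)$ is a subgradient at $Ax$ of the convex function $p\mapsto\sup_z[p^\top z-\frac12z^\top Az+f(z)]$. A convex function has at most one subgradient at Lebesgue-almost every point. ∎

## B Section 3 proofs

### B.1 Proof of Theorem 3.1

**Lemma B.1.** *Let $b_1,\dots,b_k$ be Lipschitz functions on $\mathbb R^d$. Suppose that in group $g$ we have $X\sim\mathcal N(0,I)$ and that the cost is $\frac12|z-X|^2+b_g(z)$, plus a term not involving $z$. If $\nu$ is attainable, then each $b_g-b_1$ is $\nu$-almost surely constant.*

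*Proof.* Let $f$ attain $\nu$, and set
$$\varphi_g(x)=\sup_{z\in\mathcal X}\big[x^\top z-\tfrac12|z|^2-b_g(z)+f(z)\big].$$
This convex function is finite almost everywhere, because best responses exist. It is therefore finite everywhere. Best responses are subgradients, so $X'=\nabla\varphi_g(X)$ almost surely.

Two gradients of convex functions that push an absolutely continuous measure to the same measure agree almost everywhere [18]. Hence $\nabla\varphi_g=\nabla\varphi_1$ almost everywhere, and $\varphi_1-\varphi_g$ is constant. Evaluating both suprema at their common maximizer $X'$ shows that this constant equals $b_g(X')-b_1(X')$. ∎

Part 1 is the case $b_g(z)=-\mu_g^\top z$.

For part 2, both groups respond by $x\mapsto\nabla\varphi(x)$ for the same finite convex function $\varphi$. The function $\psi=\beta^\top\nabla\varphi$ is nondecreasing in the direction $\beta$. Equal base rates therefore force $\psi(x+\mu_2-\mu_1)=\psi(x)$ almost everywhere. A monotone periodic function is constant, so $\varphi$ is affine on almost every line parallel to $\beta$. A finite convex function has the same asymptotic slope on parallel lines. Thus $\psi$ is constant almost everywhere.

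For part 3, take $\mu_1=0$ and let $\mu_2,\dots,\mu_k$ span the space of the top $\min(k-1,d)$ eigenvectors of $\operatorname{Cov}\gamma$. By part 1, the projection of an attainable $\nu$ on this space is a point mass. Hence $W_2^2(\nu,\gamma)\ge\Lambda_{k-1}(\operatorname{Cov}\gamma)$.

Next let $u$ be 1-Lipschitz, extended to $\mathbb R^d$, and let $\eta>0$. In Lemma B.1, give group 2 the nonnegative cost $\frac12|z-x|^2+\eta(u(z)-u(x))+\eta^2/2$, and give the other groups $\frac12|z-x|^2$. Then $u$ equals a constant $a$ under any attainable $\nu$, and
$$W_2^2(\nu,\gamma)\ge\int(u-a)^2\,d\gamma\ge\operatorname{Var}_\gamma(u).\qquad∎$$

### B.2 Proof of Theorem 3.2

We build a family of finite menus, all close to $\gamma$. We price each menu so that group 1 chooses uniformly from it. A topological argument then finds a menu from which every group chooses uniformly.

Put $m=k-1$. By adding unused coordinates, assume $N\ge m+1$. Let $E_0,E_1,\dots$ run periodically through the $R=\binom N{m+1}$ coordinate subspaces of $\mathbb R^N$ of dimension $m+1$.

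Fix a depth $\ell$ and put $n=2^\ell$. Index the nodes of the complete binary tree by binary words $v$. Let $\Omega_\ell$ be the set of families $\omega=(\omega_v)_{|v|<\ell}$ in which $\omega_v$ is a unit vector in $E_{|v|}$. It is a product of $n-1$ spheres of dimension $m$.

Given $\omega$, define cells by $K_\emptyset=\mathbb R^N$ and
$$K_{v0}=K_v\cap\{\omega_v^\top x>a_v\},\qquad K_{v1}=K_v\cap\{\omega_v^\top x<a_v\},$$
where $a_v$ is the median of $\omega_v^\top\xi$ given $\xi\in K_v$. Each cell is open and convex, with Gaussian measure $2^{-|v|}$. The conditional law of $\omega_v^\top\xi$ has a density that is positive exactly on an interval, so the median is unique. By induction on depth, the medians are continuous in $\omega$, and the indicators of the cells are continuous in Gaussian $L^2$.

Let $\mathcal F_j$ be generated by the cells of depth $j$. The next lemma is a mean-square version of Gromov's decomposition [10].

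**Lemma B.2.**
$$\limsup_{\ell\to\infty}\ \sup_{\omega\in\Omega_\ell}\mathbb E\big|\Phi-\mathbb E[\Phi\mid\mathcal F_\ell]\big|^2\le\mathbb E\,\Lambda_m(D\Phi^\top D\Phi).$$

*Proof.* For a matrix $H$ with $N$ columns, $\Lambda_m(H^\top H)$ is the maximum of $\|H\Pi\|_F^2$ over orthogonal projections $\Pi$ of rank $m$. The square roots of both sides are thus seminorms in $\Phi$, bounded by the $W^{1,2}$ norm. By density we may assume $\Phi\in C_c^\infty$. Let $b$ be a Lipschitz constant for both $\Phi$ and $D\Phi$, using the Frobenius norm for the latter.

Put $M_j=\mathbb E[\xi\mid\mathcal F_j]$ and $C_j=\operatorname{Cov}(\xi\mid\mathcal F_j)$, and let $\lambda_{m+1}$ denote the $(m+1)$-st largest eigenvalue. We claim that, for $j+R\le\ell$,
$$\mathbb E\,\lambda_{m+1}(C_j)\le\kappa\,\mathbb E|M_{j+R}-M_j|^2,\qquad\kappa=16R\,4^R.\tag{B.1}$$

Fix a cell $K$ of depth $j$ with covariance $C$, and put $\lambda=\lambda_{m+1}(C)$. Let the columns of $U$ be the top $m+1$ orthonormal eigenvectors of $C$, so that $C\succeq\lambda UU^\top$. By the Cauchy–Binet formula, the squared maximal minors of $U$ sum to one. Some maximal square submatrix therefore has squared determinant at least $1/R$. Its singular values are at most one, so each is at least $R^{-1/2}$. Consequently, there is $i\in[j,j+R)$ such that $e^\top Ce\ge\lambda/R$ for every unit vector $e\in E_i$.

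A log-concave density on $\mathbb R$ with variance $s^2$ is bounded by $1/s$ [17, Lemma 5.5]. Let $K_v\subseteq K$ have depth $i$. Given $K$, the density of $\omega_v^\top\xi$ is at most $\sqrt{R/\lambda}$. Given $K_v$, it is therefore at most $\rho=2^R\sqrt{R/\lambda}$. Since the cut is at the median, on $K_v$ we have
$$\big|\omega_v^\top(M_{i+1}-M_i)\big|=\mathbb E\big[\,|\omega_v^\top\xi-a_v|\ \big|\ K_v\big]\ge\frac1{4\rho}.$$
Thus $|M_{i+1}-M_i|^2\ge\lambda/\kappa$ almost everywhere on $K$. The martingale increments are orthogonal conditionally on $K$, and (B.1) follows.

Let $J=\lfloor\ell/R\rfloor$, and sum (B.1) over $j=0,R,\dots,(J-1)R$. The expected squared increments sum to at most $\mathbb E|\xi|^2=N$. So some $j\le\ell$ has $\mathbb E\lambda_{m+1}(C_j)\le\kappa N/J$.

On each cell of this depth, let $\Pi$ project onto the top $m$ eigenvectors of $C_j$, and put $p(x)=M_j+\Pi(x-M_j)$. Then
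$$\mathbb E|\xi-p(\xi)|^2\le\eta^2:=\kappa N^2/J.$$
A standard Gaussian conditioned on a convex set satisfies $\operatorname{Var}(u)\le\mathbb E|\nabla u|^2$ [4]. We apply this on each cell to the coordinates of $\Phi\circ p$. With all norms in $L^2$,
$$\begin{aligned}\|\Phi-\mathbb E[\Phi\mid\mathcal F_\ell]\|&\le\|\Phi-\mathbb E[\Phi\circ p\mid\mathcal F_j]\|\\&\le b\eta+\|D\Phi(p(\xi))\Pi\|\\&\le2b\eta+\big(\mathbb E\,\Lambda_m(D\Phi^\top D\Phi)\big)^{1/2}.\end{aligned}$$
Finally, $\eta\to0$ as $\ell\to\infty$, uniformly in $\omega$. ∎

Next we price the menus. For a menu $\mathbf z\in\mathcal X^n$ and rewards $s\in\mathbb R^n$, define the logit choice shares
$$q_{g,i}(\mathbf z,s)=\int\frac{e^{n(s_i-c(t,z_i))}}{\sum_je^{n(s_j-c(t,z_j))}}\,dP_g(t).$$
They are continuous by dominated convergence. The following is the usual inversion of logit demand [2].

**Lemma B.3.** *There is a unique $s(\mathbf z)$ with $\sum_is_i=0$ and $q_{1,i}(\mathbf z,s)=1/n$ for all $i$. It is continuous in $\mathbf z$ and commutes with permutations of the menu.*

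*Proof.* On the hyperplane $\sum_is_i=0$, consider
$$H(\mathbf z,s)=\frac1n\int\log\frac{\sum_ie^{n(s_i-c(t,z_i))}}{\sum_ie^{-nc(t,z_i)}}\,dP_1(t).$$
The integrand is bounded in absolute value by $n\|s\|_\infty$, so $H$ is finite and jointly continuous. It is strictly convex in $s$ on the hyperplane. It is coercive there, because $H(\mathbf z,rs)/r\to\max_is_i>0$ as $r\to\infty$ for $s\ne0$.

The gradient of $H$ in $s$ is $q_1$, so its unique minimizer on the hyperplane is the unique solution. A unique minimizer of a jointly continuous family of convex functions varies continuously. Uniqueness also gives the symmetry. ∎

An automorphism $\tau$ of the tree is specified by a sign $\epsilon_v$ at each internal node, equal to $-1$ if $\tau$ exchanges the labels of the children of $v$. It acts on $\Omega_\ell$ by $(\tau\omega)_{\tau(v)}=\epsilon_v\omega_v$. We recall Gromov's Borsuk–Ulam theorem [10, 20], with its proof.

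**Lemma B.4.** *Every continuous map $\Psi=(\Psi_v)_{|v|<\ell}:\Omega_\ell\to(\mathbb R^m)^{n-1}$ that satisfies $\Psi_{\tau(v)}(\tau\omega)=\epsilon_v\Psi_v(\omega)$ for all $\tau$ has a zero.*

*Proof.* The case $m=0$ is trivial. The automorphism group has order $2^{n-1}$. It acts freely: a nontrivial $\tau$ fixes a node $v$ of least depth with $\epsilon_v=-1$, and so negates $\omega_v$.

Maps $\Psi$ as in the statement are therefore sections of a vector bundle of rank $m(n-1)$ over the quotient, which is a closed manifold of the same dimension. One section deletes the last of the $m+1$ coordinates of each $\omega_v$. Its $2^{n-1}$ zeros are transversal and form one orbit. The top Stiefel–Whitney class of the bundle is thus nonzero, and every continuous section has a zero. ∎

**Proof of Theorem 3.2.** For each leaf $i$, put $z_i(\omega)=\mathbb E[\Phi(\xi)\mid\xi\in K_i]$. This point lies in $\mathcal X$ and is continuous in $\omega$. Define
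$$Q_i(\omega)=\big(q_{g,i}(\mathbf z(\omega),s(\mathbf z(\omega)))\big)_{g=2}^k,\qquad\Psi_v=\sum_{i\text{ below }v0}Q_i-\sum_{i\text{ below }v1}Q_i,$$
where a leaf counts as lying below itself.

By induction on depth, $K_{\tau(v)}(\tau\omega)=K_v(\omega)$. Lemma B.3 then gives $Q_{\tau(i)}(\tau\omega)=Q_i(\omega)$, so Lemma B.4 applies. At a zero $\omega$ of $\Psi$, each group's mass divides equally at every node. Every group therefore chooses uniformly among the leaves, and its chosen features have the law of $X_\ell=\mathbb E[\Phi(\xi)\mid\mathcal F_\ell]$.

If $z_i=z_j$, then $s_i=s_j$ by symmetry, so $z_i\mapsto s_i$ is a well-defined function on the menu. An option with regret $r$ is chosen with probability at most $e^{-nr}$. The regret thus exceeds $\varepsilon$ with probability at most $ne^{-n\varepsilon}$, which tends to zero as $\ell\to\infty$.

The pairs $(\Phi(\xi),X_\ell)$ have bounded second moments, so a subsequence converges in law to a pair $(Z,X')$. By Lemma A.1, the law $\nu$ of $X'$ is attainable. Lemma B.2 and lower semicontinuity give the bound on $\mathbb E|Z-X'|^2$. For bounded continuous $\psi$, the identity $\mathbb E[(\Phi(\xi)-X_\ell)\psi(X_\ell)]=0$ passes to the limit by uniform integrability. Hence $\mathbb E[Z\mid X']=X'$. ∎

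**Proof of Corollary 3.3.** For part 1, take $\Phi(\xi)=\mu+\Sigma^{1/2}\xi$ and use Theorem 3.1(3).

For part 2, suppose $k\le d$. The target $\mathcal N(0,I)$ gives an attainable $\nu$ with total variance at least $d-k+1>0$. If $k>d$, choose mean differences that span $\mathbb R^d$ in Theorem 3.1(1).

For part 3, Caffarelli's theorem [5] states that $\gamma$ is the image of $\mathcal N(0,I)$ under an $L$-Lipschitz map.

For part 4, [21, Theorem 1.4] gives a Malliavin differentiable map $\Phi$ on Wiener space with law $\gamma$ and $\mathbb E\|D\Phi\|_{\rm op}^2\le C\log^{12}d$. Let $\Phi_N$ be its conditional expectation given the first $N$ Gaussian coordinates in an orthonormal basis. Then $\Phi_N$ takes values in $\mathcal X$, satisfies the same derivative bound by Jensen's inequality, and converges to $\Phi$ in $L^2$. Apply Theorem 3.2 to $\Phi_N$, and note that $\sqrt{B_k}$ is 1-Lipschitz with respect to $W_2$. ∎

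### B.3 Proof of Theorem 3.4

Let $Z\sim\gamma$. Distances to the empty set are infinite. We first select, for each continuous function, a level set that is close to $\gamma$.

**Lemma B.5.** *To each continuous $F:\mathcal X\to\mathbb R$ one can assign $y(F)\in\mathbb R$ such that*
$$|y(F)-y(\tilde F)|\le\sup|F-\tilde F|,\qquad\mathbb E\operatorname{dist}\big(Z,\{F=y(F)\}\big)^2\le V(\gamma).$$

*Proof.* Define
$$y(F)=\sup\big\{y:\ \mathbb E\operatorname{dist}(Z,\{F\le y\})\ge\mathbb E\operatorname{dist}(Z,\{F\ge y\})\big\}.$$
The left expectation is nonincreasing in $y$, and the right one is nondecreasing. As $y\to\infty$, the left one is eventually finite, while the right one tends to infinity because $F$ is bounded on bounded sets. The roles are reversed as $y\to-\infty$. So $y(F)$ is finite. It is monotone in $F$ and satisfies $y(F+r)=y(F)+r$ for constants $r$, which gives the first inequality.

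Put $y=y(F)$. Let $a,b,a',b'$ be the distance functions to $\{F\le y\}$, $\{F\ge y\}$, $\{F<y\}$ and $\{F>y\}$, respectively. As $y'\downarrow y$, the distance to $\{F\le y'\}$ increases to $a$, by compactness of closed balls, and the distance to $\{F\ge y'\}$ decreases to $b'$. Hence $\mathbb Ea(Z)\le\mathbb Eb'(Z)$. Symmetrically, $\mathbb Eb(Z)\le\mathbb Ea'(Z)$. In particular $a$ is finite, since otherwise $b'=0$. Likewise $b$ is finite.

By symmetry, assume $\mathbb Ea(Z)\ge\mathbb Eb(Z)$. If $\{F>y\}$ is empty, then $a=0$ and $b(Z)=0$ almost surely. Then $F(Z)=y$ almost surely, and we are done. Otherwise $b'$ is finite.

If two nonempty closed sets $S_1,S_2$ cover $\mathcal X$, every segment from one to the other meets $S_1\cap S_2$. It follows that $\operatorname{dist}(\cdot,S_1)-\operatorname{dist}(\cdot,S_2)$ is 1-Lipschitz, with absolute value $\operatorname{dist}(\cdot,S_1\cap S_2)$. So $a-b$ and $a-b'$ are 1-Lipschitz, and $|a-b|=\operatorname{dist}(\cdot,\{F=y\})$.

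The mean of $a-b$ is nonnegative and the mean of $a-b'$ is nonpositive. Some convex combination $u$ of the two therefore has mean zero. On $\{F>y\}$ we have $u=a$ and $b=0$. On $\{F\le y\}$ we have $a=0$ and $|u|\ge b$, since $b'\ge b$. Therefore
$$\mathbb E\operatorname{dist}(Z,\{F=y\})^2\le\mathbb E\,u(Z)^2=\operatorname{Var}_\gamma(u)\le V(\gamma).\qquad∎$$

**Proof of Theorem 3.4.** The lower bound is Theorem 3.1(3). For the upper bound, let $\mathcal W$ be the set of distributions $\nu$ on $\mathcal X$ with $W_2^2(\nu,\gamma)\le V(\gamma)$. It is convex and weakly compact. By Lemma A.1 and approximation, we may therefore assume that each $P_g$ has finite support $\mathcal T_g$. We treat $\mathcal T_1$ and $\mathcal T_2$ as disjoint, and write $\alpha_t>0$ for the mass of type $t$ within its group.

For a vector $v=(v_t)$ of utility levels, set
$$f_g^v(z)=\min_{t\in\mathcal T_g}\big[v_t+c(t,z)\big],\qquad F_v=f_1^v-f_2^v.$$
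Thus $f_g^v(z)$ is the least reward at which someone in group $g$ would supply the profile $z$.

Let $\mathcal D(v)$ be the set of pairs $p=(p_1,p_2)$ of distributions on $\mathcal T_1$ and $\mathcal T_2$ for which there exist:

- a distribution $\nu\in\mathcal W$ concentrated on $\{F_v=y(F_v)\}$;
- for each $g$, a coupling $\pi_g$ of $p_g$ and $\nu$ concentrated on $\{(t,z):v_t+c(t,z)=f_g^v(z)\}$.

The set $\mathcal D(v)$ is convex. It is nonempty by Lemma B.5: send $Z$ measurably to a nearest point of the level set, and assign to each point a minimizing type in each group.

The graph of $\mathcal D$ is closed. Indeed, the two support conditions say that
$$\int\min\{1,|F_v-y(F_v)|\}\,d\nu=0,\qquad\int\min\{1,\,v_t+c(t,z)-f_g^v(z)\}\,d\pi_g=0.$$
The integrands are bounded and continuous. By Lemma B.5, they vary continuously with $v$ in the supremum norm. The measures $\nu,\pi_1,\pi_2$ range over weakly compact sets, so the conditions pass to limits.

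Choose a compact set $K\subseteq\mathcal X$ with $\nu(\mathcal X\setminus K)<\min_t\alpha_t$ for all $\nu\in\mathcal W$. Choose $M>\max_{t,\,z\in K}c(t,z)$. As in the existence proof for competitive equilibrium [6], consider the correspondence
$$(v,p)\longmapsto\Big(\arg\max_{v'\in[0,M]^{\mathcal T_1\cup\mathcal T_2}}\langle v',p-\alpha\rangle\Big)\times\mathcal D(v)$$
on the product of this cube and the two simplices. It has a closed graph and nonempty convex values, so it has a fixed point $(v,p)$ [14].

Suppose $p\ne\alpha$. Then some group $g$ contains types $t,t'$ with $p(t)>\alpha_t$ and $p(t')<\alpha_{t'}$. The maximization forces $v_t=M$ and $v_{t'}=0$. For $z\in K$,
$$v_t+c(t,z)\ge M>c(t',z)\ge f_g^v(z).$$
Type $t$ is thus assigned only points outside $K$, and so $p(t)<\alpha_t$. This contradiction shows that $p=\alpha$.

Take $\nu,\pi_1,\pi_2$ witnessing $\alpha\in\mathcal D(v)$. Put $y=y(F_v)$ and $f=\min\{f_1^v,\,f_2^v+y\}$. The two terms in this minimum agree $\nu$-almost surely. For $t\in\mathcal T_1$, we have $f(z)-c(t,z)\le v_t$ everywhere, with equality $\pi_1$-almost surely. For $t\in\mathcal T_2$, the same holds with $v_t+y$ and $\pi_2$. Hence $f$ induces $\nu\in\mathcal W$ in both groups. ∎

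## C Section 4 proofs

**Proof of Theorem 4.1(1).** Add an auxiliary group $0$ with $X_0\sim\gamma$ and $A=I$. Theorem 3.2, applied to these $k+1$ groups, gives a rule $f$ and a common distribution $\nu$ with mean $\mu$ and $W_2^2(\nu,\gamma)\le k$.

Put $r=\delta+\sqrt k$. Let $X_g'$ and $C_g$ be the response and the cost of a random worker in group $g$. By Proposition 2.3(2) and $A\preceq I$,
$$\mathbb EC_0\le k/2,\qquad\mathbb EC_g\le r^2/2.$$

Let $u(x)=\sup_z[f(z)-\frac12|z-x|^2]$. As in Lemma B.1, $u(x)+\frac12|x|^2$ is finite and convex, and $\nabla u(X_0)=X_0'-X_0$. The Gaussian Poincaré inequality gives $\operatorname{Var}u(X_0)\le k$. Add a constant to $f$ so that $\mathbb Eu(X_0)=0$. Since $f(X_0')=u(X_0)+C_0$,
$$\int|f|\,d\nu\le\sqrt k+k/2\le3r^2/2.$$
Every $X_g'$ has law $\nu$. By Markov's inequality, the event
$$|f(X_g')|+C_g<w/2\tag{C.1}$$
fails with probability at most $4r^2/w\le\varepsilon$.

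Let $\tilde f$ be the truncation of $f$ to $[-w/2,w/2]$, and put $h=\frac12+\tilde f/w$. Best responses to $\tilde f$ exist, because $\tilde f$ is bounded and upper semicontinuous and the costs are coercive.

On the event (C.1), the payoff from $X_g'$ is unchanged by truncation and exceeds $-w/2$. Any profile whose reward was raised now yields a payoff of at most $-w/2$. Every other alternative is almost surely still strictly worse than $X_g'$, by Proposition 2.3(3). Thus all but a fraction $\varepsilon$ of each group keep their response under $wh$. ∎

**Proof of Theorem 4.1(2).** Translate so that $\mu=0$. Let $A=I$, and let the groups have skills $\mathcal N(0,I)$ and $\mathcal N(e_i,I)$ for $1\le i\le k-1$. All groups respond by the same map $S=\nabla\varphi$, with $\varphi$ convex. No worker pays more than $w$, so $|S(x)-x|^2\le2w$.

Suppose all groups are within total variation distance $1/100$ of a common distribution. Let $X\sim\mathcal N(0,I)$, fix $i$, and let $\chi$ be truncation to $[-3,3]$. The variable
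$$D=\chi(S_i(X+e_i))-\chi(S_i(X))$$
is nonnegative by convexity of $\varphi$. The total variation bound gives $\mathbb ED\le6\cdot\frac2{100}$, so $\mathbb P(D\ge\frac12)\le0.24$.

Let $U=\{x:|S_i(x)-x_i|>\frac14\}$ and $p=\mathbb P(X\in U)$. By a change of measure and the Cauchy–Schwarz inequality, $\mathbb P(X+e_i\in U)\le\sqrt{ep}$. If $|X_i|\le1$ and neither $X$ nor $X+e_i$ lies in $U$, then $D\ge\frac12$. Therefore
$$0.68-p-\sqrt{ep}\le0.24,$$
which forces $p\ge1/20$. Hence $\mathbb E(S_i(X)-X_i)^2\ge1/320$. Summing over $i$ gives $2w\ge(k-1)/320$. ∎
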